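\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.2cm,right=2.2cm]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{oss}[teo]{Remark}
\newtheorem{ex}[teo]{Example}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\N}{\mathcal N}
\newcommand{\bK}{\mathbf K}
\newcommand{\FF}{\mathbb F}

\title{\textbf{Majority is asymptotically stablest at small noise\\ in free probability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the small-noise asymptotics of the least possible noise sensitivity of a projection in the von Neumann algebra of a semicircular system, under the free Ornstein--Uhlenbeck semigroup. For a fixed trace $(2\psi-\sin2\psi)/2\pi\in(0,1)$, the infimum over all projections, in any number of variables, is equivalent to $\frac{2}{\pi^2}\sin^2\psi\cdot t\log(1/t)$ as the noise $t$ tends to zero. Half-spaces attain this asymptotic value.

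Through an invariance principle, the same asymptotics hold for projections with vanishing influences in free copies of any finitely supported, non-constant random variable. This is a free Majority is Stablest theorem at small noise, with the sharp constant. Exact optimality at a fixed noise level is not proved. The proof rests on an index formula for Hankel operators on the full Fock space.
\end{abstract}

\noindent\textbf{Keywords}: Chebyshev polynomials; Free probability; Influences; Noise sensitivity; Universality; Wigner chaos.

\noindent\textbf{AMS subject classifications}: 46L54; 60E15; 47B35

\section{Introduction}

An invariance principle transfers a question about discrete inputs to a continuous model, where the question still has to be solved. The principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO} was devised for an extremal question of this kind: which Boolean functions are least affected by a random perturbation of their inputs? This paper solves the free version of the problem in the limit of small noise.

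The \emph{noise sensitivity} of a $\{0,1\}$-valued function $p$, under a Markov semigroup $P_t$, is $\mathbb E[p]-\mathbb E[p\,P_tp]$. In the commutative setting the answer has two parts.

\begin{teo}\label{classical}\leavevmode
\begin{itemize}
\item[A] (Borell \cite{Borell}) For the Ornstein--Uhlenbeck semigroup, half-spaces have the least noise sensitivity among sets of given Gaussian measure. This least value is of order $\sqrt t$ as $t\to0$.
\item[B] (Majority is Stablest \cite{MOO}) On the discrete cube the same lower bound holds, up to an error that vanishes with the largest influence.
\end{itemize}
\end{teo}

The invariance principle leading from A to B has free counterparts. Deya and Nourdin \cite{DN} proved one for homogeneous sums, and Simone \cite{Simone} extended it to vectors of \emph{Chebyshev sums}, that is, linear combinations of products $U_{h_1}(X_{i_1})\cdots U_{h_d}(X_{i_d})$. Both papers apply it to limit theorems. To use it for its original purpose one needs a free substitute for Part A. Chebyshev sums in a semicircular system are the eigenfunctions of the free Ornstein--Uhlenbeck semigroup, so the missing information is how fast the Chebyshev expansion of a projection can decay. We address two questions:
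\begin{enumerate}
\item How small can the noise sensitivity of a projection of given trace be, in a semicircular system of arbitrary size?
\item Is the answer universal among free inputs with low influences?
\end{enumerate}
Our answers, stated in Section 3, are the following.
\begin{itemize}
\item[-] For a fixed trace and $t\to0$, the least noise sensitivity is of order $t\log(1/t)$. Its ratio to that of a half-space $\mathbf 1_{\{S_1>c\}}$ tends to $1$ (Theorem \ref{main}). No regularity is assumed on the projections, and they may depend on $t$.
\item[-] The same holds for free copies of any finitely supported, non-constant variable, when first the influences and then the noise tend to zero. Majority is asymptotically optimal there (Theorem \ref{mist}).
\end{itemize}

To our knowledge, the lower bounds available so far were linear in $t$, like those given by the spectral gap or by free hypercontractivity \cite{Biane}. A qualitative obstruction is classical: the reduced $C^*$-algebra of a free group has no non-trivial projection \cite{PV}, and Connes' proof of this \cite{Connes} shows that a sufficiently smooth projection has integer trace. We start from the Fock space version of the Fredholm module used in \cite{Connes,JV}. We also borrow the form of the Helton--Howe trace formula \cite{HH}, and our last step is modelled on the logarithmic lower bounds for $H^{1/2}$ energies \cite{ABS}. A free analogue of Bobkov's isoperimetric inequality was recently obtained by Shlyakhtenko \cite{Shl}; it is a different statement and is not used here.

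Section 2 fixes the notation. The longer proofs are in Section 4, and the Appendix records the results quoted from operator theory.

\section{Preliminaries}
\subsection{Elements of free probability}
We refer to \cite{NS,BS,BKS} for the following facts. Inner products are linear in the second variable.
\begin{itemize}
\item[(i)] The full Fock space $F$ has an orthonormal basis $(e_w)$ indexed by the finite words over a countably infinite alphabet. We write $|w|$ for the length of $w$, $\bar w$ for its reversal, $\Omega=e_\emptyset$, and $E_\Omega$ for the projection onto $\mathbb C\Omega$. Set $\ell_ie_w=e_{iw}$ and $r_ie_w=e_{wi}$, so that $r_i^*r_j=\delta_{ij}$ and $\sum_ir_ir_i^*=1-E_\Omega$.

The operators $S_i=\ell_i+\ell_i^*$ are freely independent standard semicircular elements for the trace $\varphi(x)=\langle\Omega,x\Omega\rangle$. They generate a von Neumann algebra $\M$, and $\|x\|_2=\|x\Omega\|$.

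\item[(ii)] Let $U_h$ be the Chebyshev polynomials, $U_h(2\cos\psi)=\sin((h+1)\psi)/\sin\psi$. For $w=i_1^{h_1}\cdots i_d^{h_d}$ with $i_j\ne i_{j+1}$, put $U_w=U_{h_1}(S_{i_1})\cdots U_{h_d}(S_{i_d})$. Then $U_w\Omega=e_w$, and the Wick formula reads
\begin{equation}\label{wick}
U_w=\sum_{w=u\bar v}\ell_u\ell_v^*,\qquad\text{where }\ell_ue_z=e_{uz}.
\end{equation}
For $x\in\M$ let $\hat x(w)=\langle e_w,x\Omega\rangle$. The component $x^{(n)}=\sum_{|w|=n}\hat x(w)U_w$ in the $n$-th Wigner chaos satisfies $\|x^{(n)}\|\le(n+1)\|x^{(n)}\|_2$.

\item[(iii)] The number operator is $Ne_w=|w|e_w$, and $\|Nx\|_2$ stands for $\|Nx\Omega\|$. The \emph{free Ornstein--Uhlenbeck semigroup} is $P_tx=\sum_ne^{-tn}x^{(n)}$. Equivalently, let $\iota_t$ be the homomorphism $S_i\mapsto e^{-t}S_i+\sqrt{1-e^{-2t}}\,S_{i'}$, where the $i'$ are new letters; then $P_tx$ is the conditional expectation of $\iota_t(x)$ onto $\M$. The \emph{noise sensitivity} of a projection $p$ is
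$$\NS_t(p)=\varphi(p)-\varphi(p\,P_tp)=\sum_n(1-e^{-tn})\|p^{(n)}\|_2^2 .$$

\item[(iv)] For $x=x^*$, let $x^\downarrow$ be the non-increasing function on $(0,1)$ with the same law as $x$. In any tracial $W^*$-probability space (see \cite{BV}),
\begin{equation}\label{HW}
\|x^\downarrow-y^\downarrow\|_{L^2(0,1)}\le\|x-y\|_2 .
\end{equation}
\end{itemize}

\subsection{Notation and other preliminaries}
Define $J:\mathbb R\to[0,1]$ by
$$J\Big(\frac{2\psi-\sin2\psi}{2\pi}\Big)=\sin^2\psi,\qquad\psi\in\mathbb R.$$
This function is continuous, even and $1$-periodic, and $J(0)=0$. On $(0,1)$ its derivative is $\pi\cot\psi$, so it is concave there. It follows that $J(m+m')\le J(m)+J(m')$ for all real $m,m'$.

If $W$ is a unitary operator and $W-1$ is Hilbert--Schmidt (HS), with eigenvalues $e^{i\alpha_j}$, $\alpha_j\in(-\pi,\pi]$, its \emph{phase} is
$$G(W)=\sum_j(\alpha_j-\sin\alpha_j)\in\mathbb R/2\pi\mathbb Z .$$

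Finally, $\theta(Z)=\sum_ir_iZr_i^*$ is a non-unital $*$-endomorphism of $B(F)$. The \emph{Hankel operator} of $x\in\M$ is $K_x=x-\theta(x)$. Note that $K_{xy}=xK_y+K_x\theta(y)=\theta(x)K_y+K_xy$.

\begin{prop}\label{hankel}
For $x\in\M$ one has $\langle e_u,K_xe_v\rangle=\hat x(u\bar v)$. In particular
\begin{equation}\label{H1}
r_i^*K_x=K_xr_i=[x,r_i],\qquad K_x\Omega=x\Omega,\qquad\sum_{|u|+|v|=n}|\langle e_u,K_xe_v\rangle|^2=(n+1)\|x^{(n)}\|_2^2 .
\end{equation}
If $K_x$ and $K_y$ are HS, then for every $Z\in B(F)$
\begin{equation}\label{H2}
\Tr\big((Z-\theta(Z))K_xK_y\big)=\langle y^*\Omega,Zx\Omega\rangle .
\end{equation}
\end{prop}
\begin{proof}
The operator $\ell_u\ell_v^*-\theta(\ell_u\ell_v^*)$ is the matrix unit sending $e_v$ to $e_u$. The first claim follows from (\ref{wick}) and weak continuity, and it gives (\ref{H1}). Hence $\sum_ir_i^*K_xK_yr_i=K_x(1-E_\Omega)K_y$, which is (\ref{H2}).
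\end{proof}

\section{Main results}
Throughout, $m\in(0,1)$ is fixed, $\psi\in(0,\pi)$ satisfies $2\pi m=2\psi-\sin2\psi$, and $\kappa=\frac2\pi J(m)=\frac2\pi\sin^2\psi$.

\subsection{Noise sensitivity in a semicircular system}
\begin{ex}\label{half}
The half-space $q_m=\mathbf 1_{\{S_1>2\cos\psi\}}$ has trace $m$. For $n\ge1$ its coefficient on $U_n(S_1)$ is
$$\frac1\pi\Big(\frac{\sin n\psi}{n}-\frac{\sin(n+2)\psi}{n+2}\Big)=-\frac{2\sin\psi\,\cos((n+1)\psi)}{\pi n}+O(n^{-2}).$$
Therefore $\NS_t(q_m)=\frac{2}{\pi^2}J(m)\,t\log(1/t)+O(t)$.
\end{ex}

\begin{teo}\label{main}
Let $\sigma(m,t)$ be the infimum of $\NS_t(p)$ over all projections $p\in\M$ of trace $m$. Then
$$\lim_{t\to0}\frac{\sigma(m,t)}{t\log(1/t)}=\frac{2}{\pi^2}J(m).$$
Equivalently, $\sigma(m,t)/\NS_t(q_m)\to1$.
\end{teo}

Since $\NS_t(p)=(1-e^{-t})\sum_{n\ge0}e^{-tn}\sum_{j>n}\|p^{(j)}\|_2^2$, we obtain a free relative of the Fourier tail bounds of \cite{Bourgain,KKO}.
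\begin{cor}
Every projection $p\in\M$ of trace $m$ satisfies $\limsup_n n\sum_{j>n}\|p^{(j)}\|_2^2\ge\frac2{\pi^2}J(m)$, with equality for $q_m$.
\end{cor}

\begin{oss}
Theorem \ref{main} fails with matrix coefficients. Choose $\lambda$ such that $u=e^{i\lambda S_1}$ has trace zero. The projection $\frac12\left(\begin{smallmatrix}1&u\\u^*&1\end{smallmatrix}\right)\in M_2(\M)$ has entrywise mean $\frac12I$, and its noise sensitivity is $O(t)$. So no argument that is stable under matrix amplification can prove the theorem. In ours, the integrality of a Fredholm index is what breaks this stability.
\end{oss}

The theorem rests on the following estimate at a single scale.
\begin{prop}\label{key}
Let $p_k\in\M$ be projections of trace $m$, let $s_k\downarrow0$, and put $x_k=P_{s_k}p_k$. Assume that $\|p_k-x_k\|_2^2\le Cs_k$ for some constant $C$. Then, for every real $f\in C_c^\infty(0,1)$,
$$\liminf_{k\to\infty}\ \|f(x_k)\|_2\,\|Nx_k\|_2\ \ge\ \kappa\int_0^1f .$$
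\end{prop}

\begin{oss}
Here is the idea of the proof. Suppose first that $x_k$ is a function of the angle $\arccos(S_1/2)$ that drops from $1$ to $0$ near $\psi$. The angle has density $\kappa$ at $\psi$, and $N$ acts there like the modulus of the derivative. The estimate is then the Cauchy--Schwarz inequality for $\int f(x)\,dx$.

A general projection comes with no direction in which to differentiate. We build a substitute in a scaling limit: an operator $\Sigma$ that commutes with the rescaled number operator and anticommutes with all Hankel operators. The form $\Tr(\Sigma K_{f(x)}K_{g(x)})$ is then a multiple of $\int f\,dg$, and an index computation shows that the multiple has modulus at least $\kappa$.
\end{oss}

The first lemma of the proof also restricts the laws of Chebyshev sums. The following lower bound complements the upper bounds on such laws in \cite{BM}.
\begin{prop}\label{density}
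Let $x=x^*\in\M$ satisfy $x^{(n)}=0$ for $n>d$. Let $\mu$ be its law, and $\varrho$ the density of the absolutely continuous part of $\mu$. Then $d\,\|x\|\,\varrho(\lambda)\ge\frac2\pi J\big(\mu(-\infty,\lambda)\big)$ for almost every $\lambda$.
\end{prop}

\subsection{Universality results}
Let $X$ be a centered random variable with unit variance and finite support, for instance a Rademacher variable. Let $1,Q_1,\dots,Q_b$ be its orthonormal polynomials, and let $X_1,X_2,\dots$ be freely independent copies of $X$. The products
$$Q_{h_1}(X_{i_1})\cdots Q_{h_d}(X_{i_d}),\qquad d\ge0,\quad i_j\ne i_{j+1},\quad i_j\le n,$$
form an orthonormal basis of the $L^2$ space of $W^*(X_1,\dots,X_n)$. We call $d$ the degree.

Let $P_t$ multiply each such product by $e^{-td}$, and define $\NS_t$ as before. The map $P_t$ is the free product of the maps $e^{-t}\mathrm{id}+(1-e^{-t})\varphi$, so it is positive \cite{BD}. The \emph{influence} $\Inf_i(y)$ is the sum of the squared moduli of the coefficients of $y$ on the products involving $X_i$. Set
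$$\sigma_X(m,t)=\lim_{\eta\downarrow0}\ \inf\big\{\NS_t(p):\ |\varphi(p)-m|\le\eta,\ \max_i\Inf_i(p)\le\eta\big\},$$
where $p$ ranges over the projections of $W^*(X_1,\dots,X_n)$ and $n$ is arbitrary.

\begin{teo}[Majority is asymptotically stablest]\label{mist}
For every $t>0$ one has $\sigma(m,t)\le\sigma_X(m,t)\le\NS_t(q_m)$. The majority projections
$$\mathrm{Maj}_n=\mathbf 1_{\{X_1+\dots+X_n>2\sqrt n\cos\psi\}}$$
have traces tending to $m$, influences tending to $0$, and $\NS_t(\mathrm{Maj}_n)\to\NS_t(q_m)$. Consequently, for every $X$ as above,
$$\sigma_X(m,t)\sim\lim_n\NS_t(\mathrm{Maj}_n)\sim\frac2{\pi^2}J(m)\,t\log(1/t)\qquad\text{as }t\to0 .$$
\end{teo}
The condition on influences is needed: for Rademacher variables, $(1+X_1)/2$ has noise sensitivity $(1-e^{-t})/4$.

\begin{proof}
\emph{Invariance.} We need a variant of the principles in \cite{DN,Simone} that allows mixed degrees and repeated non-adjacent indices. Let $y=y^*$ have degree at most $D$ and $\|y\|_2\le1$. Define $y'\in\M$ by replacing each $Q_h(X_i)$ with a semicircular element $S_{(i,h)}$. This substitution preserves the $L^2$ norm of each homogeneous component. We claim that
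\begin{equation}\label{inv}
|\varphi(y^j)-\varphi(y'^j)|\le C(j,D,X)\max_i\Inf_i(y)^{1/2},\qquad j\ge1 .
\end{equation}

Expand both moments in free cumulants. Only non-crossing partitions without singletons contribute, and the index $i$ is constant on each block. No block meets the same factor $y$ twice: a closest such pair of points would either be adjacent, which the basis excludes, or enclose a singleton. Pairings contribute equally to both moments, and nothing else contributes to $\varphi(y'^j)$.

If a block has at least three points, fix its index $i$ and all the labels $h$. Every remaining index occurs in at least two factors, so repeated use of Cauchy--Schwarz bounds the sum by a constant times $\Inf_i(y)^{3/2}$. As $\sum_i\Inf_i(y)\le D$, (\ref{inv}) follows.

\emph{Lower bound.} We follow the scheme of \cite{MOO}. Let $\varphi(p_k)\to m$ and $\max_i\Inf_i(p_k)\to0$. Fix $\gamma>0$ and $D$, and let $y_k$ be the part of $P_\gamma p_k$ of degree at most $D$. Then
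$$\varphi(p_kP_tp_k)\le\varphi(y_k'P_ty_k')+2\gamma/t+e^{-tD},\qquad\varphi\big(\operatorname{dist}(y_k,[0,1])^2\big)\le e^{-2\gamma D},$$
the second inequality by (\ref{HW}). The $y_k'$ are uniformly bounded. By (\ref{inv}), along subsequences $y_k$ and $y'_k$ converge in moments to the same compactly supported law. Truncating $y_k'$ to $[0,1]$ and taking a convex combination with $0$ or $1$, we get $z_k\in\M$ with
$$0\le z_k\le1,\qquad\varphi(z_k)=m,\qquad\limsup_k\|y'_k-z_k\|_2\le C_me^{-\gamma D}.$$
Since $\M$ is diffuse, the Krein--Milman theorem places $z_k$ in the $L^2$-closed convex hull of the projections of trace $m$. By convexity, $\varphi(z_kP_tz_k)\le m-\sigma(m,t)$. Letting $k\to\infty$, then $D\to\infty$, then $\gamma\to0$ gives $\liminf_k\NS_t(p_k)\ge\sigma(m,t)$.

\emph{Majority.} The sums $Y_n=n^{-1/2}\sum_{i\le n}X_i$ are uniformly bounded and converge in law to $S_1$. The recurrence $U_{d+1}(x)=xU_d(x)-U_{d-1}(x)$ gives, by induction on $d$,
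$$\Big\|U_d(Y_n)-n^{-d/2}\sum_{i_j\ne i_{j+1}}X_{i_1}\cdots X_{i_d}\Big\|_2\longrightarrow0 .$$
Approximating the indicator function by polynomials, we see that the degree $d$ part of $\mathrm{Maj}_n$ has norm tending to $\|q_m^{(d)}\|_2$, and that $\varphi(\mathrm{Maj}_n)\to m$. Hence $\NS_t(\mathrm{Maj}_n)\to\NS_t(q_m)$. By symmetry, each influence is at most $D/n$ plus the weight above degree $D$, so the influences tend to zero.

The last assertion now follows from Theorem \ref{main}.
\end{proof}

\paragraph{Concluding remarks}
We have not proved the exact analogue of Theorem \ref{classical}, namely $\sigma(m,t)=\NS_t(q_m)$ for each fixed $t$. We conjecture that it holds; by Theorem \ref{mist}, it would give the exact discrete statement as well. Our proof uses compactness and gives no rate of convergence in Theorem \ref{main}.

\section{Proofs}
\subsection{Auxiliary statements}

\begin{lemma}\label{phase}
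Let $h=h^*\in\M$ with $K_h$ HS, and let $W=e^{-i\theta(h)}e^{ih}$. Then $\|W-1\|_\HS=\|K_{e^{ih}-1}\|_\HS<\infty$ and $G(W)=\varphi(h-\sin h)$ modulo $2\pi$.
\end{lemma}
\begin{proof}
Put $W_\tau=e^{-i\tau\theta(h)}e^{i\tau h}$ and $b=e^{i\tau h}-1$. Then $W_\tau-1=e^{-i\tau\theta(h)}K_b$. Moreover $\dot W_\tau=iA_\tau W_\tau$, where $A_\tau=e^{-i\tau\theta(h)}K_he^{i\tau\theta(h)}$ is continuous in the HS norm. The argument of $\det_2W_\tau$ is $G(W_\tau)$. By Theorem \ref{det} and (\ref{H2}), its derivative is
$$\operatorname{Re}\Tr\big(A_\tau(1-W_\tau)\big)=\tfrac12\Tr\big(A_\tau(W_\tau-1)(W_\tau-1)^*\big)=\tfrac12\Tr(K_hK_bK_{b^*})=\varphi\big(h(1-\cos\tau h)\big).$$
Integrate over $\tau\in[0,1]$.
\end{proof}

Let $x=x^*$ with $K_x$ HS. The operators $[x,r_i]=K_xr_i$ are self-adjoint by (\ref{H1}). Thus
$$\Gamma(A\times B)=\sum_i\|\mathbf 1_A(x)K_xr_i\mathbf 1_B(x)\|_\HS^2$$
defines a finite symmetric measure on $\mathbb R^2$. For polynomials $f$, and then for all $f\in C^1$, (\ref{H1}) gives
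\begin{equation}\label{chain}
\|K_{f(x)}\|_\HS^2=\|f(x)\|_2^2+\iint\Big|\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}\Big|^2\,d\Gamma(\lambda,\lambda').
\end{equation}

\begin{lemma}\label{grad}
Let $p$ be a projection, $x=P_sp$, and let $f\in C^1$ be supported in a compact set $A$. Then
$$\|K_{f(x)}\|^2_\HS\le\|f(x)\|_2^2+s^{-1}\|f'\|_\infty^2\,\varphi(\mathbf 1_A(x)).$$
\end{lemma}
\begin{proof}
For words $u,v$ in the original letters, the coefficient of $\iota_s(p)\Omega$ on $ui'\bar v$ is $\sqrt{e^{2s}-1}\,\hat x(ui\bar v)$. For fixed $i$ and $v$, these words span a reducing subspace on which $\M$ acts as it does on $F$. Hence
$$(e^{2s}-1)\,\Gamma(A\times\mathbb R)\le\|\mathbf 1_A(x)\iota_s(p)\|_2^2\le\varphi(\mathbf 1_A(x)).$$
The integrand in (\ref{chain}) vanishes unless $\lambda\in A$ or $\lambda'\in A$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{density}]
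The function $\tau\mapsto e^{i\tau N}xe^{-i\tau N}$ is a trigonometric polynomial of degree at most $d$. By Bernstein's inequality, $\|[N,x]\|\le d\|x\|$. Let $\zeta=\lambda+i\eta$ with $\eta>0$, and $\xi=(x-\zeta)^{-1}\Omega$. Then $\xi$ is in the domain of $N$ and $N(x-\zeta)\xi=0$, so
$$\eta\langle\xi,N\xi\rangle=\operatorname{Im}\langle\xi,Nx\xi\rangle\le\tfrac12d\|x\|\,\|\xi\|^2 .$$
Take $h=2\arg(x-\bar\zeta)$, for which $e^{ih}-1=2i\eta(x-\zeta)^{-1}$. Subadditivity gives $4J(G(W)/2\pi)\le\|W-1\|^2_\HS$, so Lemma \ref{phase} yields
$$4J\Big(\frac{\varphi(h-\sin h)}{2\pi}\Big)\le4\eta^2\langle\xi,(N+1)\xi\rangle\le(2d\|x\|+4\eta)\,\eta\|\xi\|^2 .$$
For almost every $\lambda$, as $\eta\to0$, we have $\eta\|\xi\|^2\to\pi\varrho(\lambda)$ and $\varphi(h-\sin h)\to2\pi\mu(-\infty,\lambda)$.
\end{proof}

Fix a free ultrafilter $\omega$ on $\mathbb N$. Let $\FF$ and $\mathbb H$ be the Hilbert space ultrapowers of $F$ and of the HS class of $F$. Bounded sequences of operators act on $\FF$, and on $\mathbb H$ from both sides. Each $\bK\in\mathbb H$ defines an operator $[\bK]$ on $\FF$. Testing on finite orthonormal families gives $\|[\bK]\|_\HS\le\|\bK\|_{\mathbb H}$; this inequality can be strict.

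\begin{lemma}\label{ultra}
For $\mathbf A,\mathbf B,\mathbf C\in\mathbb H$ one has $\Tr([\mathbf A][\mathbf B][\mathbf C])=\lim_\omega\Tr(A_kB_kC_k)$. If $W_k$ are unitaries with $\sup_k\|W_k-1\|_\HS<\infty$, and $W$ is the induced operator on $\FF$, then $G(W)=\lim_\omega G(W_k)$.
\end{lemma}
\begin{proof}
Each $A_k$ is within $O(j^{-1/2})$, in operator norm, of an operator of rank at most $j$, and traces of operators of bounded rank pass to the limit. This proves the first claim.

For the second, order the angles of $W_k$ by decreasing modulus, so that $|\alpha_{j,k}|=O(j^{-1/2})$ uniformly in $k$. Their limits account for all the spectrum of $W$ other than $1$, with multiplicities, and the series defining $G(W_k)$ converge uniformly.
\end{proof}

\subsection{Proof of Proposition \ref{key}}
As $\omega$ is arbitrary, it suffices to bound the limit along $\omega$. All limits in $k$ below are taken along $\omega$, and we drop the index $k$. For $f\in C_c^\infty(0,1)$, possibly complex-valued, we abbreviate $f(x)$ to $f$.

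Since $nse^{-ns}\le1-e^{-ns}$, the hypothesis bounds $s\|Nx\|_2^2$. By (\ref{HW}), it also gives $\varphi(\mathbf 1_{[\delta,1-\delta]}(x))\le Cs/\delta^2$. Together with Lemma \ref{grad}, this yields
\begin{equation}\label{bounds}
s\|Nx\|_2^2\le C,\qquad\|f(x)\|_2^2=O(s),\qquad\|K_{f(x)}\|_\HS\le C'\|f'\|_\infty,
\end{equation}
where $C'$ depends only on $C$ and on a compact subset of $(0,1)$ containing the support of $f$.

\paragraph{Step 1: a limit algebra.}
Let $\A$ be the set of pairs $(a,\bK_a)$, where $a$ is a norm-bounded sequence in $B(F)$ and $\bK_a$ is an HS-bounded sequence, such that
\begin{equation}\label{defA}
\|a-\theta(a)-\bK_a\|\to0,\qquad\sum_i\|r_i^*\bK_a-\bK_ar_i\|_\HS^2\to0,\qquad\|\bK_a\Omega\|+\|\bK_a^*\Omega\|\to0 .
\end{equation}
We denote such a pair simply by $a$. The set $\A$ is a vector space stable under adjoints. It contains $(f(x),K_{f(x)})$ for $f\in C_c^\infty(0,1)$, by (\ref{H1}) and (\ref{bounds}). It also contains $(z,0)$ for $z$ in the $*$-algebra
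$$\Z=\{z\text{ bounded}:\ \|z-\theta(z)\|\to0\}.$$
Note that $\zeta(sN)\in\Z$ whenever $\zeta$ is bounded and Lipschitz with $\zeta(0)=0$.

The set $\A$ is stable under products, with $\bK_{ab}=a\bK_b+\bK_a\theta(b)$. To see this, put $\epsilon_a=a-\theta(a)-\bK_a$ and $\Delta=\epsilon_a\bK_b-\bK_a\epsilon_b$, so that $\|\Delta\|_\HS\to0$. The first condition in (\ref{defA}) is clear. The other two follow from $\theta(\cdot)\Omega=0$ and the identities
\begin{align*}
\bK_{ab}&=\theta(a)\bK_b+\bK_ab+\Delta,\\
r_i^*\bK_{ab}-\bK_{ab}r_i&=a(r_i^*\bK_b-\bK_br_i)+(r_i^*\bK_a-\bK_ar_i)b+r_i^*\Delta .
\end{align*}

By (\ref{defA}) and Cauchy--Schwarz, $\sum_ir_i^*\bK_a\bK_br_i-\bK_a\bK_b\to0$ in trace norm. Therefore
\begin{equation}\label{stat}
\sup_{\|Z\|\le1}\big|\Tr\big((Z-\theta(Z))\bK_a\bK_b\big)\big|\to0\qquad(a,b\in\A).
\end{equation}
From now on $K_a$ denotes the operator $a-\theta(a)$ on $\FF$. For $a\in\A$ it equals $[\bK_a]$, so it is HS. By (\ref{stat}) and Lemma \ref{ultra},
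\begin{equation}\label{cubic}
\Tr(K_aK_bK_d)=0\qquad(a,b,d\in\A).
\end{equation}

\paragraph{Step 2: even and odd parts.}
Let $\mathcal K\subset\mathbb H$ be the closure of $\{\bK_a:a\in\A\}$, and let $\Pi$ be the orthogonal projection onto it. The space $\mathcal K$ is stable under adjoints and under multiplication by $\Z$ on both sides.

We claim that for each $a\in\A$ there is a bounded net $z_\nu\in\Z$ such that, for all $\bK\in\mathcal K$,
\begin{equation}\label{net}
z_\nu\bK\to\Pi(a\bK)=\Pi(\theta(a)\bK),\qquad\bK z_\nu\to\Pi(\bK a)=\Pi(\bK\theta(a)).
\end{equation}
The two equalities come from (\ref{stat}). Given finitely many $b_j\in\A$, put $z_k=n_k^{-1}\sum_{n<n_k}\theta^n(a_k)$. If $n_k\to\infty$, then $z\in\Z$. If $n_k$ grows slowly enough, (\ref{stat}) gives $\langle\bK_{b_i},z\bK_{b_j}\rangle=\langle\bK_{b_i},a\bK_{b_j}\rangle$ for all $i,j$. So the compression to $\mathcal K$ of left multiplication by $a$ lies in the weak operator closure of a ball of $\Z$. By convexity it lies in the strong-$*$ closure of that ball. This gives the first limit in (\ref{net}) and, on taking adjoints, the second.

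Let $V\subset\FF$ be the closed span of the ranges of the $K_a$, $a\in\A$. Since $aK_b=K_{ab}-K_a\theta(b)$, the space $V$ reduces every $a$ and $\theta(a)$, and every $K_a$ vanishes on $V^\perp$. Until the end of Step 3 we work on $V$. Let $\N=(\Z|_V)''$.

By (\ref{net}), $z_\nu$ converges strongly-$*$ on $V$ to an operator $T_a\in\N$, determined by $T_a[\bK]=[\Pi(a\bK)]$. It depends linearly on the sequence $a$ alone. Also $T_{a^*}=T_a^*$, and $T_{za}=zT_a$ for $z\in\Z$. Applying $\Pi$ to $\bK_{ab}\in\mathcal K$ gives the main identity:
\begin{equation}\label{leib}
aK_b+K_a\theta(b)=K_{ab}=T_aK_b+K_aT_b .
\end{equation}

Put $H_a=a-T_a$ and $\tilde H_a=\theta(a)-T_a$, so that $K_a=H_a-\tilde H_a$. Then (\ref{leib}) says that $H_aH_b=\tilde H_a\tilde H_b$. Hence $H_a\xi\mapsto\tilde H_a\xi$ extends linearly to an isometry $R$. As $H_aH_a^*=\tilde H_a\tilde H_a^*$, the ranges of $H_a$ and $\tilde H_a$ have the same closure, which contains the range of $K_a$. So $R$ is a unitary operator on $V$.

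The operator $R$ commutes with $\N$, because $zH_a=H_{za}$ and $z\tilde H_a=\tilde H_{za}$. Taking adjoints in $\tilde H_a=RH_a$, we get
$$RH_a=H_aR^*,\qquad K_a=(1-R)H_a .$$
In particular $1-R$ has dense range, and is therefore injective. Now (\ref{leib}) yields
\begin{equation}\label{graded}
H_{ab}=T_aH_b+H_aT_b,\qquad T_{ab}=T_aT_b+H_aH_b .
\end{equation}

The compact operators $K_aK_a^*$ commute with $R$, and their ranges span $V$. Thus $R$ has pure point spectrum:
$$V=\bigoplus_{\alpha\in(-\pi,\pi]\setminus\{0\}}V_\alpha,\qquad V_\alpha=\ker(R-e^{i\alpha}).$$
Each $V_\alpha$ reduces $\N$. Each $H_a$ maps $V_\alpha$ into $V_{-\alpha}$ and is HS on $V_\alpha$. Here $V_{-\pi}=V_\pi$.

The space $V_\pi$ needs separate care. Let $\N_\pi=\N|_{V_\pi}$, and let $\mathcal O$ be the HS closure of $\{H_a|_{V_\pi}:a\in\A\}$. This is a self-adjoint $\N_\pi$-bimodule, by Kaplansky's density theorem, and $\mathcal O\mathcal O\subset\N_\pi$ by (\ref{graded}). Only $V_\pi$ contributes to the trace in (\ref{cubic}), so products of three elements of $\mathcal O$ have trace zero. Hence $\Tr B^{2j+1}=0$ for all $B\in\mathcal O$ and $j\ge1$. Consequently:
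\begin{equation}\label{pairs}
\text{the non-zero eigenvalues of a normal element of }\mathcal O\text{ come in pairs }\pm\lambda .
\end{equation}

\paragraph{Step 3: the index.}
Let $h:[0,1]\to[0,2\pi]$ be smooth, equal to $0$ near $0$ and to $2\pi$ near $1$. Put $f_0=e^{ih}-1\in C_c^\infty(0,1)$ and $W=(1+\theta(f_0))^*(1+f_0)$, which is the identity on $V^\perp$. Since $\|x-p\|_2\to0$, Lemmas \ref{phase} and \ref{ultra} give $G(W)=2\pi m$.

On $V$ we have $W=(T+RH)^*(T+H)$, with $T=1+T_{f_0}$ and $H=H_{f_0}$. As $1+f_0$ is unitary, (\ref{graded}) gives
$$T^*T+H^*H=TT^*+HH^*=1,\qquad T^*H+H^*T=TH^*+HT^*=0 .$$
So $T$ is Fredholm on each $V_\alpha$, the operator $H$ maps $\ker T$ unitarily onto $\ker T^*$, and $W=R$ on $\ker T$. Let $d_\alpha=\dim(\ker T\cap V_\alpha)$. The index of $T$ on $V_\alpha$ is $n_\alpha=d_\alpha-d_{-\alpha}$.

We check that $(\ker T)^\perp$ does not contribute to the phase. Write the polar decomposition $T=v|T|$ and let $B=v^*H$, which vanishes on $\ker T$. On $(\ker T)^\perp$ we have
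$$B^*B=BB^*=1-|T|^2,\qquad|T|B+B^*|T|=0,\qquad W=(|T|+RB)^*(|T|+B).$$
Thus $B$ commutes with $|T|$, and $B^*=-B$. On the kernel of $B$ in this space, $W=1$. On the closed range of $B$ there are two cases.
\begin{itemize}
\item If $\alpha\ne\pi$, its part in $V_\alpha\oplus V_{-\alpha}$ is an orthogonal sum of planes spanned by $\xi$ and $B\xi$, where $\xi\in V_\alpha$ is an eigenvector of $B^2$. On each plane, both $|T|+B$ and $|T|+RB$ lie in $SU(2)$.
\item On $V_\pi$ we have $W=(|T|+B)^2$, and (\ref{pairs}) applies to $B$.
\end{itemize}
In both cases the eigenvalues of $W$ come in conjugate pairs, and each pair contributes $0$ modulo $2\pi$. Therefore
$$2\pi m\equiv\sum_{0<\alpha<\pi}n_\alpha(\alpha-\sin\alpha)+\pi d_\pi\pmod{2\pi}.$$
By subadditivity of $J$,
\begin{equation}\label{sub}
J(m)\le\sum_{0<\alpha<\pi}|n_\alpha|\sin^2(\alpha/2)+\mathbf 1_{\{d_\pi\text{ odd}\}} .
\end{equation}

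We now construct a self-adjoint contraction $\Sigma$ that commutes with $\N$, anticommutes with every $K_a$, $a\in\A$, and satisfies
\begin{equation}\label{flux}
\Tr(\Sigma K_{f_0}^*K_{f_0})\ge4J(m).
\end{equation}
For $\alpha\ne\pi$, let $\Sigma=\operatorname{sign}(n_\alpha)$ on $V_\alpha$. By Theorem \ref{index}, $V_\alpha\oplus V_{-\alpha}$ contributes $4|n_\alpha|\sin^2(\alpha/2)$ to the trace. If $d_\pi$ is even, let $\Sigma=0$ on $V_\pi$.

Suppose that $d_\pi$ is odd. Let $E,E'\in\N_\pi$ be the projections onto the kernels of $T$ and $T^*$ in $V_\pi$. They are not equivalent in $\N_\pi$. Indeed, if $z\in\N_\pi$ had $z^*z=E$ and $zz^*=E'$, then $z^*HE\in\mathcal O$ would be a unitary operator on a space of odd dimension, against (\ref{pairs}). By Theorem \ref{comp}, there is a central projection $e$ of $\N_\pi$ such that $eE$ and $eE'$ have different ranks. That is, $T$ has a non-zero index $n$ on $eV_\pi$.

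Let $\bar e$ be the projection onto the closed span of $\mathcal OeV_\pi$. It belongs to $\N_\pi$, since $AeA^*\in\N_\pi$ for $A\in\mathcal O$. It is central, since $\mathcal O$ is a bimodule. For $A,A'\in\mathcal O$ we have $eA'^*A(1-e)=0$. Hence $Ae=\bar eA$ and, by adjoints, $eA=A\bar e$.

So $\Sigma=\operatorname{sign}(n)(e-\bar e)$ anticommutes with $\mathcal O$. Its contribution to the trace is
$$4\operatorname{sign}(n)\Tr\big(e(H^*H-HH^*)\big)=4|n|\ge4 .$$
Together with (\ref{sub}), this proves (\ref{flux}). We extend $\Sigma$ by zero on $V^\perp$.

\paragraph{Step 4: a trace formula.}
For $a,b\in\A$ set $c(a,b)=\Tr(\Sigma K_aK_b)$. By (\ref{leib}) and the commutation properties of $\Sigma$,
\begin{equation}\label{cocycle}
c(a,b)=-c(b,a),\qquad c(ab,d)=c(a,bd)+c(b,da).
\end{equation}
On $C_c^\infty(0,1)$ this is the Leibniz rule $c(f,g_1g_2)=c(fg_1,g_2)+c(fg_2,g_1)$. It shows that $c(f,g)=0$ when the supports are disjoint. We may therefore define $c(f,g)$ for every smooth $g$, by inserting a cut-off equal to $1$ near the support of $f$.

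The Leibniz rule then gives $c(f,1)=0$ and $c(f,g)=c(fg',\mathrm{id})$, first for polynomials $g$ and then, by (\ref{bounds}), in general. By antisymmetry, the distribution $c(\cdot,\mathrm{id})$ vanishes on derivatives of test functions. So there is a constant $\beta$ with
$$c(f,g)=\beta\int_0^1fg'\qquad(f,g\in C_c^\infty(0,1)).$$
Since $\int\bar f_0f_0'=2\pi i$, (\ref{flux}) gives $|\beta|\ge\kappa$.

\paragraph{Step 5: replacing $g(x)$ by $x$.}
The sequence $x$ need not belong to $\A$, so we cut off its low degrees. Let $z=\zeta(sN/\varepsilon)\in\Z$, where $\zeta$ is Lipschitz, $0\le\zeta\le1$, $\zeta=0$ on $[0,1]$ and $\zeta=1$ on $[2,\infty)$.

Then $(xz,K_xz)\in\A$. Indeed, for each $k$, Proposition \ref{hankel} gives
$$\|K_xz\|_\HS^2\le\sum_{n\ge\varepsilon/s}(n+1)\|x^{(n)}\|_2^2,\qquad\|zK_x\Omega\|\le\frac s\varepsilon\|Nx\|_2,\qquad r_i^*K_xz-K_xzr_i=K_x(\theta(z)-z)r_i,$$
while $z\Omega=0$, $\|K_x\|^2_\HS=O(1/s)$ and $\|\theta(z)-z\|=O(s/\varepsilon)$.

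The function $M(\varepsilon)=\lim_ks\sum_{n\ge\varepsilon/s}(n+1)^2\|x^{(n)}\|_2^2$ is monotone and bounded, and
$$\varepsilon\|\bK_{xz}\|_{\mathbb H}^2\le M(\varepsilon)-M(\sqrt\varepsilon)+\sqrt\varepsilon\,M(\sqrt\varepsilon)\qquad(\varepsilon<1).$$
Also $\|(1-z)K_{f(x)}\|^2_\HS\le(2\varepsilon/s+1)\|f(x)\|_2^2$ for each $k$. Thus, on $\FF$ and as $\varepsilon\to0$,
\begin{equation}\label{cut}
\|K_xz\|_\HS=o(\varepsilon^{-1/2}),\qquad\|(1-z)K_f\|_\HS=O(\varepsilon^{1/2})\quad(f\in C_c^\infty(0,1)).
\end{equation}

Now let $f$ be the real function of the statement. Choose real $\chi,g\in C_c^\infty(0,1)$, with $\chi=1$ on the support of $f$ and $g=\mathrm{id}$ near the support of $\chi$. Put $y=x-g(x)$, so that $\chi y=0=yf$. By (\ref{cocycle}), $c(f,yz)=c(f\chi,yz)=c(\chi,yzf)$. Since $K_{yf}=0$,
$$K_{yzf}=yzK_f+K_yz\theta(f)=-y(1-z)K_f-K_y(1-z)\theta(f).$$
We split $c(\chi,yzf)=\Tr(\Sigma K_\chi(1-z)K_{yzf})+\Tr(\Sigma K_\chi zK_{yzf})$.

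By (\ref{cut}) and the first expression for $K_{yzf}$, the first trace tends to $0$ with $\varepsilon$. In the second trace we use the second expression, together with
$$\theta(f)\Sigma K_\chi=-\theta(f)K_\chi\Sigma=-K_f(1-\chi)\Sigma .$$
This bounds it by a constant times $\|(1-z)K_f\|_\HS\,(1+\|zK_y\|_\HS)$, which also tends to $0$. Since $c(f,gz)\to c(f,g)$, we conclude that
\begin{equation}\label{limc}
\beta\int_0^1f=\lim_{\varepsilon\to0}c(f,xz).
\end{equation}

\paragraph{Step 6: a weighted Cauchy--Schwarz inequality.}
The map $\mathcal D:A\mapsto e^{-sN}Ae^{-sN}$ is a positive contraction on $\mathbb H$ and on the HS class of $\FF$, and $[\,\cdot\,]$ intertwines the two actions. Left multiplication by $\Sigma$ commutes with $\mathcal D$, because $1-e^{-sN}\in\Z$.

For $\delta>0$, let $\rho$ be the continuous positive function on $[0,1]$ with $\rho(e^{-\tau})=\min(\tau+\delta,1/\delta)$. As $c(f,xz)=-\langle K_f,\Sigma K_xz\rangle_\HS$, we get from (\ref{H1})
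\begin{align*}
|c(f,xz)|^2&\le\langle\bK_f,\rho(\mathcal D)^{-1}\bK_f\rangle\,\langle\bK_{xz},\rho(\mathcal D)\bK_{xz}\rangle\\
&\le\Big(\lim_ks^{-1}\|f(x)\|_2^2+\delta\|\bK_f\|^2_{\mathbb H}\Big)\Big(\lim_ks\|Nx\|_2^2+\delta\|\bK_{xz}\|^2_{\mathbb H}\Big).
\end{align*}
Let $\delta\to0$, and then $\varepsilon\to0$. With (\ref{limc}) and $|\beta|\ge\kappa$, this proves the proposition.\qed

\subsection{Proof of Theorem \ref{main}}
By Example \ref{half}, only the lower bound is needed. Let $p$ be a projection of trace $m$. Extend $(P_sp)^\downarrow$ by $1$ to the left of $(0,1)$ and by $0$ to its right. For $s>0$ and $r\in\mathbb R$, set
$$v_s(r)=(P_sp)^\downarrow(m+\kappa r),\qquad v_0=\mathbf 1_{(-\infty,0)},\qquad\mathcal E(s)=s\|NP_sp\|_2^2 .$$
By (\ref{HW}), $s\mapsto v_s-v_0$ is locally Lipschitz from $(0,\infty)$ to $L^2(\mathbb R)$, and
\begin{equation}\label{vs}
\kappa\|v_s-v_0\|_{L^2}^2\le\|p-P_sp\|_2^2,\qquad\kappa\|\partial_sv_s\|_{L^2}^2\le\mathcal E(s)/s .
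\end{equation}
We use the Poisson kernel and its conjugate,
$$\Phi_s(r)=\frac{s}{\pi(s^2+r^2)},\qquad\Psi_s(r)=\frac r{\pi(s^2+r^2)} .$$
They satisfy $\partial_s\Psi_s=\partial_r\Phi_s$ and $\|\Phi_s\|_{L^2}^2=\|\Psi_s\|^2_{L^2}=1/(2\pi s)$. Put $A(s)=s\int\Phi_s\,(-dv_s)$. Since $-dv_s$ is a probability measure, $A(s)\le1/\pi$.

\begin{lemma}\label{onescale}
For all $C,\delta>0$ there is $s_0\in(0,1)$, independent of $p$, such that
$$A(s)\le\sqrt{\mathcal E(s)/(2\pi\kappa)}+\delta\qquad\text{whenever }s\le s_0\text{ and }\|p-P_sp\|_2^2\le Cs .$$
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(p_k,s_k)$ with $s_k\downarrow0$. Along a subsequence, $\mathcal E(s_k)\to\mathcal E_\infty\le C$, and the monotone functions $r\mapsto v_{s_k}(s_kr)$ converge pointwise to some $v$. By (\ref{vs}), $v$ decreases from $1$ to $0$, and for $f\in C_c^\infty(0,1)$ the functions $f(v_{s_k}(s_kr))$ vanish outside a fixed bounded interval. Hence $s_k^{-1}\|f(P_{s_k}p_k)\|_2^2\to\kappa\|f\circ v\|_{L^2}^2$, and Proposition \ref{key} gives
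$$\int_0^1f\le\sqrt{\mathcal E_\infty/\kappa}\ \|f\circ v\|_{L^2}.$$
The image of Lebesgue measure under $v$ is a Radon measure on $(0,1)$. By approximation, the inequality extends to all non-negative Borel functions $f$ vanishing at $0$ and $1$.

Take $f=\Phi_1\circ v^{-1}$ on $(0,1)$, with $v^{-1}$ the generalized inverse, and set $f=0$ at the countably many values that $v$ takes more than once. Then $f\circ v\le\Phi_1$, and
$$\lim_kA(s_k)=\int\Phi_1\,(-dv)=\int_0^1f\le\sqrt{\mathcal E_\infty/(2\pi\kappa)},$$
a contradiction.
\end{proof}

Write $L=\log(1/t)$ and $\NS_t(p)=\gamma\,tL$. We must show that $\gamma\ge\kappa/\pi-o(1)$ as $t\to0$, uniformly in $p$. We may assume that $\gamma\le1$. Comparing the Wigner chaos expansions term by term,
$$\int_t^\infty\mathcal E(s)\frac{ds}s=\frac12\sum_nne^{-2tn}\|p^{(n)}\|_2^2\le\frac{\gamma L}2,\qquad\int_t^\infty\|p-P_sp\|_2^2\frac{ds}{s^2}\le\sum_n\min\Big(2n,\frac1t\Big)\|p^{(n)}\|^2_2\le4L .$$
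Fix $C$ and $\delta$, and take $s_0$ from Lemma \ref{onescale}. By the second bound, the set of $s\ge t$ with $\|p-P_sp\|_2^2>Cs$ has measure at most $4L/C$ for $ds/s$.

Let $I(s)=\int(v_s-v_0)\Psi_s\,dr$. By (\ref{vs}), $I(s_0)=O(1)$ and $I(t)=O(\sqrt L)$, uniformly in $p$. An integration by parts gives, for almost every $s$,
$$I'(s)=\int\partial_sv_s\,\Psi_s\,dr+\frac{A(s)}s-\frac1{\pi s}.$$
Integrate this over $[t,s_0]$. We bound the first term by (\ref{vs}). We bound $A(s)$ by Lemma \ref{onescale} where it applies, and by $1/\pi$ elsewhere. This gives
$$\frac1\pi\log\frac{s_0}t\le2\int_t^{s_0}\sqrt{\frac{\mathcal E(s)}{2\pi\kappa}}\,\frac{ds}s+\delta L+\frac{4L}{\pi C}+O(\sqrt L)\le L\Big(\sqrt{\frac\gamma{\pi\kappa}}+\delta+\frac4{\pi C}\Big)+O(\sqrt L),$$
the last step by Cauchy--Schwarz. Divide by $L$ and let $t\to0$; then let $\delta\to0$ and $C\to\infty$. We obtain
$$\liminf_{t\to0}\frac{\sigma(m,t)}{t\log(1/t)}\ge\frac\kappa\pi=\frac2{\pi^2}J(m).\qquad\qed$$

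\appendix
\section{Appendix}
\begin{teo}[{\cite[Chapter IV]{GK}}]\label{det}
If $W-1$ is HS and $W$ has eigenvalues $\lambda_j$, the regularized determinant $\det_2W=\prod_j\lambda_je^{1-\lambda_j}$ converges. If $W_\tau$ is invertible and $\tau\mapsto W_\tau-1$ is $C^1$ for the HS norm, then $\frac d{d\tau}\log\det_2W_\tau=\Tr\big((W_\tau^{-1}-1)\dot W_\tau\big)$.
\end{teo}

\begin{teo}[Calder\'on's formula, see \cite{Connes}]\label{index}
If $1-T^*T$ and $1-TT^*$ are of trace class, then $T$ is Fredholm and $\dim\ker T-\dim\ker T^*=\Tr(1-T^*T)-\Tr(1-TT^*)$.
\end{teo}

\begin{teo}[{\cite[Chapter V]{Tak}}]\label{comp}
For projections $E,E'$ in a von Neumann algebra there is a central projection $e$ such that $eE$ is equivalent to a subprojection of $eE'$, and $(1-e)E'$ is equivalent to a subprojection of $(1-e)E$.
\end{teo}

\begin{thebibliography}{99}\small
\bibitem{ABS} G. Alberti, G. Bouchitt\'e, P. Seppecher, Un r\'esultat de perturbations singuli\`eres avec la norme $H^{1/2}$, \emph{C. R. Acad. Sci. Paris} 319 (1994).
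\bibitem{BM} M. Banna, T. Mai, H\"older continuity of cumulative distribution functions for noncommutative polynomials under finite free Fisher information, arXiv:1809.11153.
\bibitem{Biane} P. Biane, Free hypercontractivity, \emph{Comm. Math. Phys.} 184 (1997).
\bibitem{BS} P. Biane, R. Speicher, Stochastic calculus with respect to free Brownian motion and analysis on Wigner space, \emph{Probab. Theory Related Fields} 112 (1998).
\bibitem{BV} P. Biane, D. Voiculescu, A free probability analogue of the Wasserstein metric on the trace-state space, \emph{Geom. Funct. Anal.} 11 (2001).
\bibitem{BD} E. Blanchard, K. Dykema, Embeddings of reduced free products of operator algebras, \emph{Pacific J. Math.} 199 (2001).
\bibitem{Borell} C. Borell, Geometric bounds on the Ornstein--Uhlenbeck velocity process, \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985).
\bibitem{Bourgain} J. Bourgain, On the distribution of the Fourier spectrum of Boolean functions, \emph{Israel J. Math.} 131 (2002).
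\bibitem{BKS} M. Bo\.zejko, B. K\"ummerer, R. Speicher, $q$-Gaussian processes: non-commutative and classical aspects, \emph{Comm. Math. Phys.} 185 (1997).
\bibitem{Connes} A. Connes, Non-commutative differential geometry, \emph{Publ. Math. IH\'ES} 62 (1985).
\bibitem{DN} A. Deya, I. Nourdin, Invariance principles for homogeneous sums of free random variables, \emph{Bernoulli} 20 (2014).
\bibitem{GK} I. Gohberg, M. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, AMS, 1969.
\bibitem{HH} J. W. Helton, R. Howe, Integral operators: commutators, traces, index and homology, in \emph{Lecture Notes in Math.} 345, Springer, 1973.
\bibitem{JV} P. Julg, A. Valette, $K$-theoretic amenability for $SL_2(\mathbb Q_p)$, and the action on the associated tree, \emph{J. Funct. Anal.} 58 (1984).
\bibitem{KKO} G. Kindler, N. Kirshner, R. O'Donnell, Gaussian noise sensitivity and Fourier tails, \emph{Israel J. Math.} 225 (2018).
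\bibitem{MOO} E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Ann. of Math.} 171 (2010).
\bibitem{NS} A. Nica, R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.
\bibitem{PV} M. Pimsner, D. Voiculescu, $K$-groups of reduced crossed products by free groups, \emph{J. Operator Theory} 8 (1982).
\bibitem{Shl} D. Shlyakhtenko, A free analog of Bobkov's Gaussian isoperimetry inequality, arXiv:2606.27837.
\bibitem{Simone} R. Simone, Universality of free homogeneous sums in every dimension, arXiv preprint, January 2014.
\bibitem{Tak} M. Takesaki, \emph{Theory of Operator Algebras I}, Springer, 1979.
\end{thebibliography}
\end{document}
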